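# Identifying the noise of a confounded pair using two conditional distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Janzing, Peters, Mooij and Schölkopf on confounders with additive noise. The theorem recovers the first $n$ moments of both noise variables, in a low noise limit, from conditional moments of one observed variable at $n+1$ values of the other. Our proof consists of one application of dominated convergence and a pair of linear equations for cumulants. It needs less smoothness than the original, and it shows that two values suffice for every $n$.

## 1 Introduction

A dependence between two observed variables need not mean that one causes the other, since both may be effects of a hidden confounder [Pearl, 2000]. Telling these explanations apart requires restrictions on the model. Hoyer et al. [2009] showed that additive noise generically reveals the causal direction when no confounder is present. Janzing et al. [2009] extended the approach to the following model.

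**Definition 1** *A model for* Confounders with Additive Noise (CAN) *is given by*

$$X=u(T)+N_X,\qquad Y=v(T)+N_Y, \tag{1}$$

*with $u,v\in C^1(\mathbb R)$, mutually independent real random variables $T,N_X,N_Y$, and $\mathbb E(N_X)=\mathbb E(N_Y)=0$.*

Only $X$ and $Y$ are observed. The main theorem of Janzing et al. says that the noise moments can nevertheless be recovered as the curve $(u,v)$ is magnified while the noise stays fixed. They observe that $X$, given $Y$, is approximately a translate of $N_X+\beta N_Y$, where $\beta$ depends on the local slope of the curve. They then separate the two summands by varying $\beta$. We take this idea from them, along with the change of variables in their appendix. We replace their error analysis and their Vandermonde system.

The tools we use are classical. The change of variables is standard in work on small measurement errors [Chesher, 1991, Evdokimov and Zeleneev, 2024]. Weak noise limits related to our Lemma 2 are studied by Wu and Verdú [2011] and Barletta et al. [2025]. Cumulants were applied to linear errors-in-variables models by Geary [1942] and remain in use for linear models with confounders [Cai and Hara, 2026]. For a fixed noise level, identifiability from the entire joint distribution was proved by Schennach and Hu [2013], whose hypotheses include nonvanishing characteristic functions, and by Gassiat et al. [2022], who need light tails of $(u(T),v(T))$. These results do not contain the theorem considered here, for which we know of no proof besides the original.

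Section 2 contains the complete proof, which uses none of the results just cited. The later sections are supplements: Section 3 treats unknown slopes and the rate of convergence, Section 4 examines the hypotheses through examples, and Section 5 concludes.

## 2 Theoretical analysis

Following Janzing et al., we take $u$ and $v$ invertible and parameterize the curve so that $u(t)=t$. Let $q,r,s$ be the densities of $N_X,N_Y,T$, and put $w:=v^{-1}$. Magnification by $\ell\ge1$ gives $X=\ell T+N_X$ and $Y=\ell v(T)+N_Y$, with joint density

$$p_\ell(x,y)=\int q(x-\ell t)\,r(y-\ell v(t))\,s(t)\,dt. \tag{2}$$

We write $\mathbb E_y(f(X)):=\int f(x)p_\ell(x,y)\,dx\big/\int p_\ell(x,y)\,dx$ for the conditional expectation given $Y=y$. Our standing assumption is:

**(A)** *All moments of $N_X$ and $N_Y$ are finite. The functions $s$ and $w'$ are continuous on $\mathbb R$ and grow at most polynomially.*

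Janzing et al. assume, among other things, finite noise moments and bounded derivatives $s'$ and $w''$. This implies (A). (The domain of their $w$ is necessarily all of $\mathbb R$: at a finite endpoint of $v(\mathbb R)$ we would have $|w|\to\infty$, which bounded $w''$ excludes.)

Define the *slopes* $\beta_y:=-w'(y)$. Since $w'(y)v'(w(y))=1$, the continuous function $w'$ has no zero, so **all slopes have the same sign**.

Theorem 1 of Janzing et al. concerns points $y_0,\dots,y_n$ with pairwise different slopes. It states that the first $n$ moments of $N_X$ and $N_Y$ can be computed from $\mathbb E_{\ell y_j}(X^m)$, $0\le j\le n$, $1\le m\le n$, with an error that tends to zero as $\ell\to\infty$. Two conventions come from the text preceding their statement. The slopes may be used in the computation, since they form the matrix that is inverted there. The points satisfy $s(w(y_j))>0$, which is the hypothesis of their Lemma 2. Section 4 shows that the statement is false if either convention is dropped.

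We will work with cumulants. If $Z$ has moments of all orders, its cumulants $\kappa_k(Z)$ are defined by the identity of formal power series

$$\sum_{k\ge1}\kappa_k(Z)\frac{\theta^k}{k!}=\log M_Z(\theta),\qquad M_Z(\theta):=\sum_{m\ge0}\mathbb E(Z^m)\frac{\theta^m}{m!}.$$

Thus the $k$th cumulant is a universal polynomial in the first $k$ moments, and vice versa. We recall their basic property.

**Lemma 1** *If $Z$ and $W$ are independent and have moments of all orders, then for $a,c\in\mathbb R$ and $k\ge2$,*

$$\kappa_k(a+Z+cW)=\kappa_k(Z)+c^k\kappa_k(W).$$

Proof: By independence, $M_{a+Z+cW}(\theta)=e^{a\theta}M_Z(\theta)M_W(c\theta)$. Take logarithms. □

The only analytic step is the next lemma. Conditioning on $Y$ reweights the distribution of the noise, and the weight becomes constant in the limit.

**Lemma 2** *If $s(w(y))>0$, then $\mathbb E_{\ell y}$ is defined for all large $\ell$, and for every integer $m\ge0$,*

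$$\lim_{\ell\to\infty}\mathbb E_{\ell y}\big((X-\ell w(y))^m\big)=\mathbb E\big((N_X+\beta_yN_Y)^m\big). \tag{3}$$

Proof: Let $g:=(s\circ w)\,|w'|$ be the density of $v(T)$. It is continuous, grows at most polynomially, and satisfies $g(y)>0$. Put

$$D_\ell:=\ell\big(w(y-N_Y/\ell)-w(y)\big),\qquad G_\ell:=g(y-N_Y/\ell).$$

For measurable $f\ge0$, inserting (2) and substituting $x=\ell t+a$, $t=w(y-z/\ell)$ gives

$$
\begin{aligned}
\ell\int f(x-\ell w(y))\,p_\ell(x,\ell y)\,dx
&=\iint f\big(a+\ell w(y-z/\ell)-\ell w(y)\big)\,g(y-z/\ell)\,q(a)\,r(z)\,da\,dz\\
&=\mathbb E\big(f(N_X+D_\ell)\,G_\ell\big).
\end{aligned} \tag{4}
$$

As $\ell\to\infty$, we have $D_\ell\to\beta_yN_Y$ and $G_\ell\to g(y)$ pointwise. Moreover, for all $\ell\ge1$,

$$|D_\ell|\le|N_Y|\max_{|\eta-y|\le|N_Y|}|w'(\eta)|,\qquad 0\le G_\ell\le\max_{|\eta-y|\le|N_Y|}g(\eta).$$

So $|(N_X+D_\ell)^mG_\ell|$ is bounded by a fixed polynomial in $|N_X|$ and $|N_Y|$, which is integrable. Hence (4) also holds for $f(x)=x^m$, and by dominated convergence

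$$\mathbb E_{\ell y}\big((X-\ell w(y))^m\big)=\frac{\mathbb E\big((N_X+D_\ell)^mG_\ell\big)}{\mathbb E(G_\ell)}\;\longrightarrow\;\frac{\mathbb E\big((N_X+\beta_yN_Y)^m\big)\,g(y)}{g(y)}. \tag{5}$$

The denominator is the case $m=0$ of the numerator. It tends to $g(y)$ and is therefore positive for large $\ell$. □

**Theorem 1** *Assume (A). Let $y_0,y_1$ satisfy $s(w(y_j))>0$ and have different slopes $\beta_j:=\beta_{y_j}$. For $k\ge2$, let $K_j=K_j(k,\ell)$ be the $k$th cumulant of $X$ given $Y=\ell y_j$. Then*

$$\kappa_k(N_X)=\lim_{\ell\to\infty}\frac{\beta_1^kK_0-\beta_0^kK_1}{\beta_1^k-\beta_0^k},\qquad
\kappa_k(N_Y)=\lim_{\ell\to\infty}\frac{K_1-K_0}{\beta_1^k-\beta_0^k}. \tag{6}$$

*Consequently, for every $k\ge1$, each of $\mathbb E(N_X^k)$ and $\mathbb E(N_Y^k)$ is the limit of a polynomial in the conditional moments $\mathbb E_{\ell y_j}(X^m)$, $j=0,1$, $1\le m\le k$. The polynomials depend only on $k,\beta_0,\beta_1$.*

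Proof: By Lemma 1, subtracting $\ell w(y_j)$ from $X$ does not change $K_j$. So $K_j$ is the cumulant polynomial evaluated at the moments on the left of (3). Lemmas 2 and 1 yield

$$K_j\longrightarrow\kappa_k(N_X+\beta_jN_Y)=\kappa_k(N_X)+\beta_j^k\,\kappa_k(N_Y),\qquad j=0,1.$$

The two slopes are different and have the same sign, so $\beta_0^k\ne\beta_1^k$. Solving the two equations gives (6). The last claim follows because $\kappa_1(N_X)=\kappa_1(N_Y)=0$ and because moments and cumulants are polynomials in one another. □

The theorem of Janzing et al. follows by using any two of their $n+1$ points.

To compare the two proofs, recall that the original one multiplies out three Taylor expansions to bound an error term for each conditional moment. It carries these terms through an identity for recentered moments and through the inverse of an $(n+1)\times(n+1)$ Vandermonde matrix. It then applies the resulting bound to rescaled versions of $s$ and $w$. Here, taking the limit inside the integral removes the expansions, the error terms and the rescaling. Shift invariance of cumulants removes the recentering identity. Their additivity removes the mixed moments, which leaves two unknowns in place of $n+1$.

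## 3 Identifying the Slopes

Janzing et al. point out that the curve can be approximated by conditional means. Lemma 2 gives a precise version for its slopes, at the cost of one additional conditional mean per point.

**Corollary 1** *Under the hypotheses of Theorem 1,*

$$\hat\beta_j:=\mathbb E_{\ell y_j}(X)-\mathbb E_{\ell y_j+1}(X)\longrightarrow\beta_j .$$

*Hence (6) remains true with $\hat\beta_j$ in place of $\beta_j$.*

Proof: Lemma 2 gives $\mathbb E_{\ell y_j}(X)-\ell w(y_j)\to0$. By (2), conditioning on $Y=\ell y_j+1$ amounts to replacing $N_Y$ by $N_Y-1$ and conditioning on $Y=\ell y_j$. The proof of Lemma 2 does not use that the noise is centered, so $\mathbb E_{\ell y_j+1}(X)-\ell w(y_j)\to-\beta_j$. Subtracting gives the first claim. The second follows by continuity, since $K_0$ and $K_1$ converge. □

The stronger smoothness assumptions of the original theorem also provide a rate, as we show in the Appendix.

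**Corollary 2** *If, in addition, $s'$ and $w''$ exist and are bounded, then all errors in Theorem 1 and Corollary 1 are $\mathcal O(1/\ell)$.*

## 4 Examples

We now show that both conventions of Section 2 are needed, and that the rate in Corollary 2 is attained. Fix any points $y_0<\dots<y_n$ with $n\ge1$. Let $q,r,g$ be smooth densities with compact support, with $q$ and $r$ centered. Let $w$ be smooth with $w'>0$, affine near $\pm\infty$, and affine near each $y_j$ with pairwise different slopes. The increasing values $w(y_j)$ and the positive derivatives $w'(y_j)$ can be prescribed independently. With $v:=w^{-1}$ and $s:=(g\circ v)v'$, such a model meets all the regularity assumptions of Janzing et al.

For large $\ell$ we have $D_\ell=\beta_{y_j}N_Y$ exactly at $y=y_j$. By (4), the distribution of $X$ given $Y=\ell y_j$ is then that of

$$\ell w(y_j)+N_X+\beta_{y_j}\tilde N, \tag{7}$$

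where $\tilde N$ is independent of $N_X$ and has density proportional to $r(z)\,g(y_j-z/\ell)$.

**Example 1.** Let $g$ be a positive constant near each $y_j$, so that $\tilde N$ is distributed as $N_Y$. Now double $N_Y$ and halve each $w'(y_j)$, keeping $g$ and the values $w(y_j)$. None of the distributions (7) changes, but $\mathbb E(N_Y^2)$ is multiplied by four. Some information about the slopes is therefore indispensable.

**Example 2.** Let $r$ be even, and let $g(y)$ be a positive multiple of $(y-y_j)^2$ near each $y_j$. Then $\tilde N$ is centered, with density $z^2r(z)/\mathbb E(N_Y^2)$ and variance $\mathbb E(N_Y^4)/\mathbb E(N_Y^2)>\mathbb E(N_Y^2)$. The same distributions (7) arise from the model with the same $w$, with $g$ as in Example 1, and with $\tilde N$ in place of $N_Y$. So the condition $s(w(y_j))>0$ cannot be dropped, even when the slopes are known.

**Example 3.** Let $g$ be a positive constant near $y_0$ and a positive multiple of $1+y-y_1$ near $y_1$. At $y_1$, the variable $\tilde N$ has density $(1-z/\ell)\,r(z)$ and variance

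$$\mathbb E(N_Y^2)-\mathbb E(N_Y^3)/\ell-\big(\mathbb E(N_Y^2)\big)^2/\ell^2 .$$

If $\mathbb E(N_Y^3)\ne0$, the errors in (6) for $k=2$ are of exact order $1/\ell$.

## 5 Conclusion and Future Work

In the low noise limit of a CAN model, each conditional cumulant of order at least two is a linear combination of the two noise cumulants of that order. Two points with different slopes therefore determine all noise moments, through the explicit formulas (6).

Our statements concern exact conditional moments. How to choose the two points, and how accurately (6) can be estimated from a finite sample, are questions we have not addressed.

## Appendix: proof of Corollary 2

We use the notation of Lemma 2. Taylor's theorem gives $|D_\ell-\beta_yN_Y|\le\|w''\|_\infty N_Y^2/(2\ell)$. Since $w'$ has constant sign, $g$ is differentiable, and

$$|g'|\le\|s'\|_\infty (w')^2+\|w''\|_\infty\,(s\circ w).$$

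Thus $g'$ grows at most polynomially, and by the mean value theorem $\ell\,|G_\ell-g(y)|$ is bounded by a fixed polynomial in $|N_Y|$. Using $|a^m-b^m|\le m|a-b|(|a|+|b|)^{m-1}$ for $m\ge1$, we see that

$$\ell\,\big|(N_X+D_\ell)^mG_\ell-(N_X+\beta_yN_Y)^mg(y)\big|$$

is bounded by a fixed polynomial in $|N_X|$ and $|N_Y|$. So the numerator and the denominator in (5) are within $\mathcal O(1/\ell)$ of their limits, and (3) holds with error $\mathcal O(1/\ell)$. The same is true with $N_Y-1$ in place of $N_Y$.

Every approximation in Theorem 1 and Corollary 1 is a fixed rational function of finitely many of these shifted moments, and its denominator does not vanish at the limit. Such a function is Lipschitz near the limit, which proves the claim. □

## References

L. Barletta, A. Dytso, and S. Shamai. Estimation error: distribution and pointwise limits. arXiv:2501.11109, 2025.

M. Cai and H. Hara. Learning sparsest linear causal DAGs with latent confounders via higher-order cumulants. arXiv:2607.05984, 2026.

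A. Chesher. The effect of measurement error. *Biometrika*, 78:451–462, 1991.

K. S. Evdokimov and A. Zeleneev. Nonparametric identification and estimation with non-classical errors-in-variables. arXiv:2403.11309, 2024.

E. Gassiat, S. Le Corff, and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, 50, 2022. arXiv:2006.14226.

R. C. Geary. Inherent relations between random variables. *Proceedings of the Royal Irish Academy A*, 47:63–76, 1942.

P. O. Hoyer, D. Janzing, J. Mooij, J. Peters, and B. Schölkopf. Nonlinear causal discovery with additive noise models. In *Advances in Neural Information Processing Systems 21*, 2009.

D. Janzing, J. Peters, J. Mooij, and B. Schölkopf. Identifying confounders using additive noise models. In *Proceedings of the 25th Conference on Uncertainty in Artificial Intelligence*, 2009. arXiv:1205.2640.

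J. Pearl. *Causality: Models, Reasoning, and Inference*. Cambridge University Press, 2000.

S. M. Schennach and Y. Hu. Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *Journal of the American Statistical Association*, 108:177–186, 2013.

Y. Wu and S. Verdú. MMSE dimension. *IEEE Transactions on Information Theory*, 57(8):4857–4879, 2011.
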